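# A Deterministic Algorithm with Nearly Optimal Resolvent Complexity for Variational Inclusions involving Maximal $\eta$-Monotone Operators in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider variational inclusions governed by a maximal $\eta$-monotone operator on $\mathbb R^n$, where $\eta$ is $\delta$-strongly monotone and $\tau$-Lipschitz continuous. Assuming that a solution exists within a known distance of the starting point, we construct a deterministic algorithm which reaches residual $\varepsilon$ after $O\big((\log\frac1\varepsilon)^n(\log\log\frac1\varepsilon)^{n-1}\big)$ evaluations of a resolvent with fixed parameter. The operator need not be strongly monotone, and $\tau/\delta$ is arbitrary. Further, when $\tau>\delta$, every deterministic or randomized method which does not know $\eta$ and uses resolvents with bounded parameter needs $\Omega\big((\log\frac1\varepsilon)^n\big)$ evaluations. Thus the exponent $n$ is optimal. The constants depend on $n$ and $\tau/\delta$, and only evaluations are counted.

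**Keywords:** Variational inclusions; Maximal $\eta$-monotone; Resolvent operator; Iterative algorithm; Oracle complexity; Linking number

## 1. Introduction

Hassouni and Moudafi [2] used resolvents to solve variational inclusions, and Huang and Fang [3] extended this technique to maximal $\eta$-monotone operators. Zahoor [1] applied it to a system of three inclusions. The resolvents involved are only $(\tau/\delta)$-Lipschitz continuous. Convergence is therefore obtained from strong monotonicity, together with inequalities which make the iteration a contraction. This leaves open how efficiently such an inclusion can be solved under $\eta$-monotonicity alone.

If $\tau=\delta$, the operator is monotone, and the ellipsoid method needs $O(\log\frac1\varepsilon)$ evaluations in fixed dimension [4]. This has been extended to problems with a Minty solution by Anagnostides et al. [5] and, for resolvents, by Soleymani, Farina and Jaillet [6], which is the closest work to ours. Logarithmic bounds are also known for contractions in the maximum norm [7]. When $\tau>\delta$, a Minty solution need not exist, as a plane rotation through slightly more than a right angle shows. For general Lipschitz equations in dimension at least two, a power of $1/\varepsilon$ is necessary [7, 8].

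We determine the complexity for every $n$ and every $\tau>\delta$, up to a power of $\log\log\frac1\varepsilon$. Consider solvable inclusions in $\mathbb R^n$, and methods which, as in [1, 3], use $\eta$ only through resolvents. If the resolvent parameter is bounded, the optimal number of evaluations is $(\log\frac1\varepsilon)^{n+o(1)}$, and a deterministic method attains it. Unlike [1], we work in finite dimension and assume that a solution exists. Computation between evaluations is unrestricted.

The algorithm follows a nonzero linking number through smaller and smaller simplices. It is recursive in the dimension of the approximate level sets of the operator. Locating zeros by topological degree is classical [9]. Lemma 3.3 is a quantitative relative of the estimates of Alberti and Ambrosio [10] for singular sets of monotone maps, and Lemma 2.9 uses averaging in the manner of Federer and Fleming [11]. The lower bound nests binary searches, an idea used for Tarski fixed points in [12].

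## 2. Preliminaries and Basic Results

Let $H=\mathbb R^n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $B(c,r)$ for a closed ball and $\angle$ for the angle between two vectors. Logarithms are to base 2.

**Definition 2.1 ([3]).** A mapping $\eta:H\times H\to H$ is **$\delta$-strongly monotone** and **$\tau$-Lipschitz continuous**, where $0<\delta\le\tau$, if
$$\langle\eta(u,v),u-v\rangle\ge\delta|u-v|^2,\qquad|\eta(u,v)|\le\tau|u-v|,\qquad\forall u,v\in H.$$
A mapping $M:H\to2^H$ is **$\eta$-monotone** if $\langle x-y,\eta(u,v)\rangle\ge0$ whenever $x\in M(u)$ and $y\in M(v)$. It is **maximal $\eta$-monotone** if also $(I+\rho M)(H)=H$ for all $\rho>0$. Its resolvent is $J^M_\rho=(I+\rho M)^{-1}$.

Given $N,g:H\to H$, we consider the problem of finding $u\in H$ such that
$$0\in N(u)+M(g(u)).\tag{2.1}$$
We call $u$ an **$\varepsilon$-solution** if the right-hand side contains a vector of norm at most $\varepsilon$.

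**Assumption 2.2.**

(i) $M$ is maximal $\eta$-monotone, with $\eta$ as in Definition 2.1.

(ii) $g$ is bijective, $\tilde N=N\circ g^{-1}$ is $\Lambda$-Lipschitz continuous, and $\tilde N+M$ is $\eta'$-monotone for some $\eta'$ with the same constants $\delta,\tau$.

(iii) A point $u_0$ and a number $R>0$ are given such that (2.1) has a solution $u^*$ with $|g(u_0)-g(u^*)|\le R$.

Put $\gamma_0=\delta/(\delta+\tau)$, and fix $\rho>0$ with $\rho\Lambda\le\gamma_0/2$. An **evaluation** consists of one exact call each to $J^M_\rho$, $g^{-1}$ and $N$. The value $g(u_0)$ is regarded as given.

**Remark 2.3.** Given (i), the monotonicity condition in (ii) holds if $\tilde N$ is $\eta$-monotone. In particular, (ii) holds for $N=0$ and $g=I$, with any $\rho$. A cyclic system of the type considered in [1],
$$0\in g(u_i)-g(u_{i+1})+\rho_i\big[N_i(u_i,u_{i+1})+M(g(u_i))\big],\qquad i\in\mathbb Z/3\mathbb Z,\tag{2.2}$$
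takes the form (2.1) in $H^3$ after division by $\rho_i$. Condition (ii) is then a hypothesis on the operator of the whole system.

**Definition 2.4.** Put $\gamma=\gamma_0/6$. Let $\mathcal A$ be the class of 1-Lipschitz mappings $F:H\to H$ such that
$$|u-v+s(Fu-Fv)|\ge\gamma\max\{|u-v|,\ s|Fu-Fv|\},\qquad\forall u,v\in H,\ s\ge0.\tag{2.3}$$

This class is invariant under translations of the argument or the value, and under $F\mapsto F(r\,\cdot)/r$ for $r>0$. Unless stated otherwise, constants depend only on $n$ and $\gamma$. We fix $\theta=\gamma^2/(2000n)$.

**Lemma 2.5.** Let $F\in\mathcal A$ and $s\ge0$. Then $I+sF$ is a homeomorphism of $H$, and its inverse $J_s=J_s^F$ satisfies
$$\max\{|J_sz-p|,\ s|FJ_sz-Fp|\}\le\gamma^{-1}|z-p-sFp|,\qquad\forall z,p\in H.\tag{2.4}$$
Moreover,
$$|Fq|>4|Fp|/\gamma\quad\Longrightarrow\quad\angle(Fq,p-q)\ge\gamma/3.\tag{2.5}$$

**Proof.** By (2.3), $I+sF$ is bi-Lipschitz. Its range is closed, and it is open by invariance of domain. Inequality (2.4) restates (2.3). Under the hypothesis of (2.5),
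$$|q+sFq-p|\ge\gamma s|Fq-Fp|-s|Fp|\ge\gamma s|Fq|/2.$$
Hence $|p-q|\le(3/\gamma)|q+sFq-p|$ for all $s\ge0$, which gives (2.5). ∎

In the rest of this section, $1\le j\le n$ and $k=n-j$. Simplices are affine and may be degenerate. A chain or mapping and its image are denoted by the same letter. A **$k$-disc** is a closed ball in a $k$-dimensional affine subspace; a 0-disc is a point with an assigned radius.

We use reduced homology with coefficients in $\mathbb Z_2$. Disjoint cycles $C$ and $Z$ of dimensions $j-1$ and $k$ have a **linking number** $\operatorname{lk}(C,Z)\in\mathbb Z_2$. It is the intersection number of either cycle with a chain bounded by the other [13]. It is additive in each cycle, and it depends only on the homology class of each cycle in the complement of the other.

**Definition 2.6.** A set $K\subset H$ is **$A$-thin at scale $\ell$** if, for every $m\ge\ell$, its intersection with any ball of radius $m$ can be covered by at most $A(m/\ell)^k$ balls of radius $\ell$.

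We need two known results.

**Lemma 2.7 (Lovász local lemma, [14]).** Suppose that finitely many events each have probability at most $p$, and that each is mutually independent of all but at most $d$ of the others. If $ep(d+1)\le1$, then with positive probability none of them occurs.

**Lemma 2.8 ([15]).** If uniformly Lipschitz mappings converge uniformly on a ball, then the minors of their Jacobian matrices converge weak\* in $L^\infty$ to those of the limit.

**Lemma 2.9.** Let $A,S\ge1$. For every sufficiently small $\kappa>0$ there is $\zeta\in(0,\kappa)$, depending only on $n,A,S,\kappa$, with the following properties. Let $K\subset H$, let $\sigma$ be a $j$-simplex of diameter at most $t$, and put $t'=\zeta t$.

(a) If $K$ is $A$-thin at scale $t'$, then $\operatorname{dist}(\partial\sigma+v,K)>St'$ for at least $9/10$ of the $v\in B(0,\kappa t)$, by volume.

(b) Let $\Sigma$ be a simplex $\sigma+v$ or a prism $\partial\sigma+[v,v']$. Let $\Omega$ contain the $2t'$-neighbourhood of $\Sigma$, and let $\lambda:\tilde H_{j-1}(\Omega\setminus K)\to\mathbb Z_2$ be a homomorphism. Suppose that $K$ is $A$-thin at scale $2\kappa t'$, that $\operatorname{dist}(\partial\Sigma,K)>t'$, and that $\lambda(\partial\Sigma)=1$. Then the $t'$-neighbourhood of $\Sigma$ contains a $j$-simplex $\sigma'$ of diameter at most $t'$ such that
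$$\operatorname{dist}(\partial\sigma'+w,K)>\kappa t',\qquad\lambda(\partial\sigma'+w)=1,\qquad\forall w\in B(0,\kappa t').$$

**Proof.** Let $P$ be a union of at most $n+1$ simplices of dimension $j-1$, with $\operatorname{diam}P\le m$. Suppose that $K$ is $A$-thin at scale $\ell$ and that $S\ell\le m$. The set $P$ is covered by $O((m/\ell)^{j-1})$ balls of radius $\ell$, and the part of $K$ within $2m$ of $P$ by $O(A(m/\ell)^k)$ such balls. Taking differences of their centres gives
$$\operatorname{vol}\{v\in B(0,m):\operatorname{dist}(P+v,K)\le S\ell\}\le C_nAS^nm^{n-1}\ell.\tag{2.6}$$
The exceptional fraction in (a) is therefore $O(AS^n\zeta/\kappa^n)$, which proves (a).

For (b), triangulate $\Sigma$ with mesh at most $t'/3$ and with vertex degrees bounded in terms of $n$. Edgewise subdivision of a fixed triangulation does this. Displace the vertices by independent vectors, uniform in $B(0,t'/3)$. Call a displaced $(j-1)$-face *bad* if it comes within $2\kappa t'$ of $K$.

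The joint law of the $j$ displacements of a face is at most $2^{nj}$ times the law of $(y_1+y,\dots,y_j+y)$. Here the $y_i$ are uniform in $B(0,2t'/3)$, $y$ is uniform in $B(0,t'/3)$, and all are independent. Condition on the $y_i$ and apply (2.6) with $m=2t'$ and $S=1$. This shows that a face is bad with probability $O(A\kappa)$. Each face shares vertices with boundedly many others. For small $\kappa$, Lemma 2.7 thus gives a displacement with no bad face.

The boundaries of the displaced $j$-simplices add up to a cycle homologous to $\partial\Sigma$ in $\Omega\setminus K$. Hence one of these simplices, $\sigma'$, has $\lambda(\partial\sigma')=1$. Translations of length at most $\kappa t'$ keep $\partial\sigma'$ at distance greater than $\kappa t'$ from $K$, and so preserve this value. ∎

For a matrix $X$, let $\|X\|_j$ denote the product of its $j$ largest singular values.

**Lemma 2.10.** There is $\kappa_*>0$ with the following property. Let $J:B(0,1)\to H$ be $\gamma^{-1}$-Lipschitz, with $\int\|I-DJ\|_j\le\kappa_*$. Then there is a $(k+1)$-disc of dyadic radius $a\in[\kappa_*,1]$, every point of which lies within $\theta a/2$ of the image of $J$.

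**Proof.** Otherwise take counterexamples $J^{(m)}$ with $\kappa_*=1/m$ and $J^{(m)}(0)=0$. A subsequence converges uniformly to some $J$. By Lemma 2.8, all $j\times j$ minors of $I-DJ$ vanish almost everywhere. Thus, at some interior point $z$ of differentiability, $DJ(z)$ is the identity on a subspace $V$ of dimension $k+1$.

For a small dyadic $a$, the disc $J(z)+(V\cap B(0,a))$ lies within $\theta a/4$ of the image of $J$. This disc has the required property for all late terms of the subsequence, a contradiction. ∎

## 3. Iterative Algorithms

We first convert (2.1) into an equation.

**Lemma 3.1.** Let Assumption 2.2 hold. For $z\in H$, put
$$\xi=J^M_\rho z,\qquad y=\tilde N\xi+(z-\xi)/\rho,\qquad F(z)=\rho\gamma_0y/2.$$
Then $y\in\tilde N\xi+M\xi$ and $F\in\mathcal A$. Moreover, $F$ has a zero within $2R$ of $z_0=g(u_0)-\rho N(u_0)$.

**Proof.** Let $(\Delta\xi,\Delta y)$ be the difference of two points of the graph of $\tilde N+M$, and let $s\ge0$. Pairing $\Delta\xi+s\Delta y$ with $\eta'$ gives $|\Delta\xi|\le(\tau/\delta)|\Delta\xi+s\Delta y|$. Hence
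$$|\Delta\xi+s\Delta y|\ge\gamma_0\max\{|\Delta\xi|,s|\Delta y|\}.$$
The same argument for $M$ shows that $J_\rho^M$ is single-valued.

Now $z=\xi+\rho y-\rho\tilde N\xi$. With $d_s=\max\{|\Delta\xi|,(\rho+s)|\Delta y|\}$, we obtain
$$|\Delta z+s\Delta y|\ge\gamma_0d_s/2,\qquad|\Delta z|\le3d_s.$$
These inequalities give (2.3), and the case $s=0$ gives the Lipschitz bound. Finally, $g(u^*)-\rho N(u^*)$ is a zero of $F$ within $(1+\rho\Lambda)R$ of $z_0$. ∎

A **query** is an evaluation of $F\in\mathcal A$. Put $Q_0(L)=1$ and $Q_j(L)=L^j(\log L)^{j-1}$ for $j\ge1$, where always $L\ge2$. We prove the following statement by induction on $j=0,\dots,n$, with $k=n-j$.

**Statement $\mathrm S(j)$.** Let $D$ be a $k$-disc with centre $c$ and radius $a\le2^Lb$, and let $x\in H$. There is a deterministic procedure $\mathrm{Search}_j(D,x,b)$ which makes $O(Q_j(L))$ queries and has the following property. If
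$$\text{every point of }D\text{ is within }\theta a\text{ of }\{u:|Fu-x|\le b\},\tag{3.1}$$
then some queried point $q$ satisfies
$$|q-c|\le a,\qquad|Fq-x|\le12b/\gamma^2.\tag{3.2}$$

For $j=0$ it suffices to query $c$. Indeed, suppose that (3.2) fails at $c$. Apply (3.1) to the boundary point of $D$ in the direction $Fc-x$. The resulting point contradicts (2.5) for $F-x$.

From now on, let $j\ge1$ and assume $\mathrm S(j-1)$.

Each procedure keeps its own record of queries. A mapping is **consistent** if it belongs to $\mathcal A$, satisfies the hypotheses of the procedure, and agrees with this record. All choices are made by fixed rules from the data and the record. A consistent mapping would therefore have produced the same run, so whatever we prove about the run holds for every consistent mapping. A procedure is abandoned when no consistent mapping remains. Hence its query bound holds even if its hypotheses are false.

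Our first procedure approximates a bounded part of the graph of $F$, except over a thin set.

**Iterative Algorithm 3.2 (sampling).** The data are a ball $B$ of radius $t$, a level $\beta>0$, a precision $\nu\in(0,1]$, and a scale $\ell\in(0,t]$. Put $\ell'=\gamma\ell/3$ and $b'=\gamma^3\nu\beta/25$.

Choose a finite family of $(k+1)$-discs with the following property: every $(k+1)$-disc centred in $2B$, with radius $a$ such that $a/\ell'\in[\kappa_*,1]$ is dyadic, is within Hausdorff distance $\theta a/2$ of a member of the same radius. Run $\mathrm{Search}_{j-1}(D,x,2b'/\gamma)$ for every $D$ in this family and every $x$ in a $(b'/\gamma)$-net of $B(0,\beta)$.

If $\ell\le2^L\beta$, this takes $O(Q_{j-1}(L))$ queries, with a constant which also depends on $\nu$ and $t/\ell$. We say that $u$ is **seen** if some queried $q$ satisfies $|q-u|\le\ell$ and $|Fq-Fu|\le\nu\beta$. Let
$$E_F=\{u\in B:|Fu|\le\beta,\ u\text{ is not seen}\}.$$

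**Lemma 3.3.** The set $E_F$ is $A_\nu$-thin at scale $\ell$, where $A_\nu\ge1$ depends only on $n,\gamma,\nu$.

**Proof.** Put $s=\ell'/b'$ and $J=J_s$. Let $u\in E_F$ and $z=u+sFu$. By (2.4), every $w\in J(B(z,\ell'))$ satisfies $|w-u|\le\ell'/\gamma$ and $|Fw-Fu|\le b'/\gamma$. We claim that
$$\int_{B(z,\ell')}\|I-DJ\|_j>\kappa_*\ell'^{\,n}.\tag{3.3}$$
Otherwise, Lemma 2.10 shows that (3.1) holds for one of the searches, with $|x-Fu|\le b'/\gamma$ and with $D$ within $\theta a$ of $J(B(z,\ell'))$. That search queries a point $q$ with
$$|q-u|\le3\ell'/\gamma=\ell,\qquad|Fq-Fu|\le25b'/\gamma^3=\nu\beta.$$
Then $u$ is seen, a contradiction.

Fix a ball of radius $m\ge\ell$. Among the points of $E_F$ in this ball, choose a maximal family $u_1,\dots,u_h$ whose images $z_i=u_i+sFu_i$ are more than $2\ell'$ apart. By (2.4), the balls $B(u_i,\ell)$ cover this part of $E_F$. It remains to bound $h$.

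Put $\alpha=m/\ell$, and consider the injective Lipschitz mapping
$$T=J+\alpha(I-J)=(I+\alpha sF)\circ J.$$
By (2.3), at almost every point and for all $e\in H$,
$$|DT\,e|\ge\gamma\max\{|DJ\,e|,\alpha|(I-DJ)e|\}\ge\gamma\max\{|e|/2,\alpha|(I-DJ)e|\}.$$
Comparing singular values gives $|\det DT|\ge(\gamma/2)^n\alpha^j\|I-DJ\|_j$.

On the disjoint balls $B(z_i,\ell')$ we have $|FJ|\le2\beta$. Thus $T$ maps all of them into one ball of radius $O(m/\nu)$. The area formula and (3.3) give $h\alpha^j\ell^n=O((m/\nu)^n)$. Hence $h\le A_\nu(m/\ell)^k$. ∎

The second procedure finds a point at which $F$ is small or points towards a given cycle. Its data are $b,r>0$, $\omega\in(0,1)$, a continuous mapping $Z:S^k\to B(c,r)$, and a $j$-simplex $\sigma_0\subset B(c,r)$. Its hypotheses are
$$\operatorname{dist}(\partial\sigma_0,Z)\ge\omega r,\qquad\operatorname{lk}(\partial\sigma_0,Z)=1,\qquad r+|Fc|\le2^Lb.\tag{3.4}$$
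A queried point $q$ is a **cut** if $\operatorname{dist}(q,\partial\sigma_0)\le\omega r/2$ and either $|Fq|\le b$ or $\angle(Fq,p-q)\le\omega$ for some $p\in Z$.

By translation and scaling, take $c=0$ and $r=1$. Put $\nu=\gamma\omega^2/300$. Choose $\kappa\le\nu^2/100$ and $\zeta$ by Lemma 2.9, with $A=3A_\nu$ and $S=2/\nu$. For $i\ge0$, define
$$s_i=\frac{2^i\omega}{2^{L+3}b},\qquad\beta_i=\frac{10}{s_i},\qquad\lambda_i^F(C)=\operatorname{lk}\big((I+s_iF)C,Z\big),$$
$$K_i^F=\{u:u+sFu\in Z\text{ for some }s\in[s_i,s_{i+1}]\}.$$
On cycles which miss $K_i^F$, both $\lambda_i^F$ and $\lambda_{i+1}^F$ are defined, and they are equal by homotopy. Let $i_*$ be the first index with $\beta_{i_*}\le b/2$.

**Iterative Algorithm 3.4 (cutting).** Stop as soon as a cut is queried. If $j=1$, query the two endpoints of $\sigma_0$.

If $j\ge2$, maintain a state $(\sigma,t,i,i')$, where $\sigma$ is a $j$-simplex of diameter at most $t$. Let $\Omega$ be the $4\kappa t$-neighbourhood of $\partial\sigma$. To *sample an index $i$* is to run Algorithm 3.2, with level $\beta_i$ and precision $\nu$, on the ball of radius $2t$ about a vertex of $\sigma$.

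*Step 0.* Start from $(\sigma_0,2,0,i_*)$, and sample $i_*$ at scale $\zeta t$.

*Step 1.* If $i'=i+1$, sample $i$ at scale $\zeta t$ and stop. Otherwise put $i''=\lfloor(i+i')/2\rfloor$, and sample $i,i',i''$ at each of the scales $\zeta t$, $2\kappa\zeta t$, $\zeta^2t$.

*Step 2.* Choose a consistent $G$, and put $K=(K_i^G\cup K_{i'}^G\cup K_{i''}^G)\cap\Omega$. Call $v\in B(0,\kappa t)$ *clear* if $\operatorname{dist}(\partial\sigma+v,K)>\zeta t$. Choose a clear $v$ such that $\lambda_i^G$ and $\lambda_{i'}^G$ differ on $\partial\sigma+v$. Replace $(i,i')$ by whichever of $(i,i'')$ and $(i'',i')$ retains this property, and put $\lambda=\lambda_i^G+\lambda_{i'}^G$.

*Step 3.* If $\lambda(\partial\sigma+v')=1$ for every clear $v'$, keep $(\sigma,t)$. Otherwise choose a clear $v'$ with value 0, apply Lemma 2.9(b) to the prism $\partial\sigma+[v,v']$, and replace $(\sigma,t)$ by $(\sigma',\zeta t)$. Return to Step 1.

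**Lemma 3.5.** Under (3.4), Algorithm 3.4 is well defined and finds a cut. It makes at most two queries if $j=1$, and $O(Q_{j-1}(L)\log L)$ queries if $j\ge2$. The constant also depends on $\omega$.

**Proof.** Suppose that no cut has been queried. Then every queried $q$ within $\omega/2$ of $\partial\sigma_0$ satisfies $|Fq|>b$ and
$$\operatorname{dist}(q+sFq,Z)>\omega^2/4,\qquad\forall s\ge0.\tag{3.5}$$
If $j=1$, both endpoints of $\sigma_0$ can be moved out of $B(0,1)$ along these rays without meeting $Z$. This contradicts (3.4).

Let $j\ge2$. The successive sets $\Omega$ are nested, so they lie within $8\kappa$ of $\partial\sigma_0$. We first draw two consequences of sampling.

*Claim 1. After sampling $i$ at a scale $\ell\le\zeta t$, the set $K_i^F\cap\Omega$ is $A_\nu$-thin at that scale.*

Let $u\in\Omega$ and $u+sFu\in Z$, with $s\in[s_i,2s_i]$. Then $|Fu|\le3/s_i\le\beta_i$. If $u$ were seen by means of $q$, we would have
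$$\operatorname{dist}(q+sFq,Z)\le\ell+20\nu<\omega^2/4,$$
contrary to (3.5). Thus $K_i^F\cap\Omega\subset E_F$, and Lemma 3.3 applies.

*Claim 2. Suppose that $i$ has been sampled at scale $\ell=\zeta t$ on a ball containing the $t/2$-neighbourhood of $\sigma$. If $F$ and $G$ are consistent, then $\lambda_i^F(\partial\sigma+v)$ and $\lambda_i^G(\partial\sigma+v)$ are defined and equal for at least $9/10$ of the $v\in B(0,\kappa t)$.*

By Lemma 2.9(a), it suffices to consider a cycle $C=\partial\sigma+v$ at distance greater than $2\ell/\nu$ from $E_F\cup E_G$. Put $\mu=\ell/(\nu\beta_i)$ and
$$h_s^F(q)=q+s_iF(J_s^Fq),\qquad q\in C,\quad0\le s\le\mu.$$
Suppose that $|h_s^F(q)|\le3$. Then $u=J_s^Fq$ satisfies $|Fu|\le\beta_i$ and $|u-q|=s|Fu|\le\ell/\nu$. Hence $u$ is seen by means of some queried $p$, and
$$|h_s^F(q)-p-s_iFp|\le2\ell/\nu+10\nu\le11\nu.$$
By (3.5), $\operatorname{dist}(h_s^F(q),Z)>\omega^2/8$. Thus the homotopy $h_s^F$ misses $Z$, and $\lambda_i^F(C)=\operatorname{lk}(h_\mu^FC,Z)$. The same holds for $G$.

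When $s=\mu$, the point $p$ also satisfies $|q-p-\mu Fp|\le2\ell$. Since $Gp=Fp$, inequality (2.4) for $G$ gives
$$|h_\mu^F(q)-h_\mu^G(q)|\le10\nu+20\nu/\gamma\le\omega^2/10.$$
We may interchange $F$ and $G$. Therefore, at each $q\in C$, either both values lie outside $B(0,3)$, or they are joined by a segment of length at most $\omega^2/10$ which misses $Z$.

Collapse $\{|y|\ge2\}$ to a point, obtaining $S^n$. Use these segments where one of the two values lies in $B(0,3)$, and the constant path elsewhere. This is a continuous homotopy between the two mappings in $S^n\setminus Z$. They thus have the same intersection number with a chain in $B(0,1)$ bounded by $Z$. Claim 2 follows.

We now show that every state has the following property.

> (I) For every consistent $F$, the numbers $\lambda_i^F(\partial\sigma+v)$ and $\lambda_{i'}^F(\partial\sigma+v)$ are defined and different for at least half of the $v\in B(0,\kappa t)$.

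Initially $s_0|F|\le\omega/4$ on $B(0,2)$, so $\lambda_0^F(\partial\sigma_0+v)=1$ for all these $v$. After Step 0, no point of $\{u\in\Omega:|Fu|\le\beta_{i_*}\}$ is seen, since that would give a cut. By Lemmas 3.3 and 2.9(a), at least $9/10$ of the translates of $\partial\sigma_0$ miss this set. The mapping $I+s_{i_*}F$ sends such a translate outside $B(0,1)$, so $\lambda_{i_*}^F$ vanishes on it. This proves (I) initially.

Assume (I). By Claim 1 and Lemma 2.9(a), at least $9/10$ of the $v$ are clear, so Step 2 is possible. Claim 1 also supplies the thinness needed in Step 3. After that step, $\lambda_i^G$ and $\lambda_{i'}^G$ differ on at least $9/10$ of the translates. The samples of Step 1 allow us to apply Claim 2 to both indices of the new state. Hence $\lambda_i^F$ and $\lambda_{i'}^F$ differ on at least $7/10$ of the translates, for every consistent $F$. Thus (I) is preserved.

Since $i_*=O(L)$, we reach $i'=i+1$ after $O(\log L)$ rounds. If the last sampling gave no cut, then by Claim 1 at least $9/10$ of the translates would miss $K_i^F$. On these, $\lambda_i^F=\lambda_{i+1}^F$, which contradicts (I). So a cut is found.

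Finally, all levels used exceed $b/4$, and $1\le2^Lb$. Each round therefore costs $O(Q_{j-1}(L))$ queries. ∎

We can now construct $\mathrm{Search}_j$. By translation, take $c=x=0$. Put $b_1=3b/\gamma$, $b_2=12b/\gamma^2$ and $s=\theta a/b$. If $F$ satisfies (3.1), then (2.4) gives
$$|J_sy-y|\le3\theta a/\gamma,\qquad|FJ_sy|\le b_1,\qquad\forall y\in D.\tag{3.6}$$
Define
$$W_F(y)=y+\min\{1,\,2-2|y|/a\}\,(J_sy-y),\qquad y\in D.$$
This mapping fixes $\partial D$. Complete it to a $k$-cycle $Z_F$ by adding a fixed hemisphere of radius $a$ with boundary $\partial D$. For $k=0$, add a fixed point of norm $a$. By (3.6),
$$Z_F\cap B(0,a/4)\subset\{u:|Fu|\le b_1\}.\tag{3.7}$$
Furthermore,
$$|q|\le a/8,\ \ |Fq|>b_2\quad\Longrightarrow\quad\angle(Fq,p-q)\ge\gamma/4,\qquad\forall p\in W_F.\tag{3.8}$$
Indeed, (2.5) applies to each point $J_sy$. If $W_F(y)\ne J_sy$, then $|y|>a/2$, and these two points subtend an angle at most $24\theta/\gamma<\gamma/12$ at $q$.

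For this procedure, choose new constants $\kappa\le1/(8n)$ and $\zeta$ by Lemma 2.9, with $A=A_1$ and $S=1$. We maintain a $j$-simplex $\sigma$ of diameter at most $t$ with the following property.

> (II) For every consistent $F$, we have $\operatorname{lk}(\partial\sigma+v,Z_F)=1$ for at least half of the $v\in B(0,\kappa t)$.

**Iterative Algorithm 3.6 ($\mathrm{Search}_j$).** Stop as soon as a query satisfies (3.2).

*Step 0.* Put $t=a/100$. Let $\sigma$ be a regular $j$-simplex of edge $t$, centred at 0 and orthogonal to $D$.

*Step 1.* Let $c'$ be a vertex of $\sigma$. If $t\le b$, query $c'$ and stop. Otherwise run Algorithm 3.2 on $B'=B(c',2t)$, with level $b_1$ and precision 1, at the scales $\zeta t$, $2\kappa\zeta t$, $\zeta^2t$.

*Step 2.* Choose a consistent $G$, and $v\in B(0,\kappa t)$ with
$$\operatorname{dist}(\partial\sigma+v,Z_G)>\zeta t,\qquad\operatorname{lk}(\partial\sigma+v,Z_G)=1.$$
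Apply Lemma 2.9(b) to $\sigma+v$, with $\Omega=B'$, $K=Z_G\cap B'$ and $\lambda=\operatorname{lk}(\cdot,Z_G)$. If the resulting pair $(\sigma',\zeta t)$ satisfies (II), make it the new $(\sigma,t)$ and return to Step 1.

*Step 3.* Otherwise choose a consistent $G'$ and a translate $\sigma_0=\sigma'+w$, $|w|\le\kappa\zeta t$, with
$$\operatorname{dist}(\partial\sigma_0,Z_{G'})>\zeta^2t,\qquad\operatorname{lk}(\partial\sigma_0,Z_{G'})=0.$$
Put $r=1000t/\gamma$. Glue $W_G$ and $W_{G'}$ along $\partial D$, and retract the resulting sphere radially into $B(c',r)$ to obtain $Z$. Run Algorithm 3.4 for $Z$, $\sigma_0$ and $b$, with $\omega=\zeta^2t/r$. Return to Step 2.

**Lemma 3.7.** Algorithm 3.6 is well defined and satisfies $\mathrm S(j)$.

**Proof.** The initial simplex has inradius at least $t/(2n)>\kappa t+3\theta a/\gamma$. Thus the linear homotopy from $W_F$ to the identity of $D$ misses every translate $\partial\sigma+v$ in (II). Since $\sigma+v$ meets $D$ once, transversally, (II) holds initially. Each new simplex lies within $2\kappa t$ of its predecessor, and $t$ decreases geometrically. Hence all the balls $B'$ lie in $B(0,a/8)$.

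Suppose that no query has yet satisfied (3.2). By (3.7) and the inequality $2b_1\le b_2$, no point of $Z_F\cap B'$ is seen in Step 1. By Lemma 3.3, this set is $A_1$-thin at all three scales, for every consistent $F$. Property (II) and Lemma 2.9 now make Step 2 possible. If (II) fails for the new pair, Lemma 2.9(a) supplies $G'$ and $w$ in Step 3.

The glued sphere equals $Z_G+Z_{G'}$ as a cycle, so it has linking number 1 with $\partial\sigma_0$. Its distance from $\partial\sigma_0$ exceeds $\zeta^2t$. The radial retraction preserves both properties. Also $|Fc'|\le a+b$. Hence (3.4) holds with $L+O(1)$ in place of $L$.

We next bound the number of repetitions of Step 3 for a fixed $\sigma$. Each repetition which does not end the search gives a cut $q\in B'$ with $|Fq|>b_2$. The retraction changes directions from $q$ by at most $8t/r$. So there is $p\in W_G\cup W_{G'}$ with
$$|p-q|\ge\zeta^2t/2,\qquad\angle(Fq,p-q)\le\gamma/100.$$
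Let $q_1$ be an earlier cut for the same $\sigma$. Both $G$ and $G'$ agree with $F$ at $q_1$, so (3.8) gives $\angle(Fq_1,p-q_1)\ge\gamma/4$. Consequently,
$$|q-q_1|>\gamma\zeta^2t/100\qquad\text{or}\qquad\angle(Fq,Fq_1)>\gamma/100.$$
The pairs $\big((q-c')/t,\ Fq/|Fq|\big)$ are therefore uniformly separated in $B(0,2)\times S^{n-1}$. Thus there are $O(1)$ repetitions.

After $O(L)$ changes of $\sigma$ we have $t\le b$. By (II), some $\sigma+v$ meets $Z_F$. Then (3.7) gives $|Fc'|\le b_1+2t\le b_2$, so the last query satisfies (3.2).

By Lemma 3.5, the total number of queries is $O(L)$ for $j=1$, and $O(L\log L\cdot Q_{j-1}(L))$ for $j\ge2$. In both cases this is $O(Q_j(L))$, which completes the induction. ∎

## 4. Convergence Criteria

We first give the guarantee for the variational inclusion (2.1).

**Theorem 4.1.** Let $H=\mathbb R^n$, let Assumption 2.2 hold, and fix $\rho>0$ with $\rho\Lambda\le\delta/(2\delta+2\tau)$. For $\varepsilon>0$, put $L=\max\{2,\log(R/(\rho\varepsilon))\}$. Then a deterministic algorithm, which uses neither $\eta$ nor $\eta'$, finds an $\varepsilon$-solution of (2.1) in at most
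$$C\,L^n(\log L)^{n-1}$$
evaluations, where $C$ depends only on $n$ and $\tau/\delta$.

**Proof.** Take $F$ and $z_0$ from Lemma 3.1. Run $\mathrm{Search}_n(D,0,b)$, where $D=\{z_0\}$ has radius $a=2R/\theta$ and $b=\gamma^2\gamma_0\rho\varepsilon/24$. Condition (3.1) holds, and $a/b\le2^{L+O(1)}$. By $\mathrm S(n)$, we obtain a point $z$ with $|Fz|\le\rho\gamma_0\varepsilon/2$ within the stated number of evaluations. By Lemma 3.1, $g^{-1}(J^M_\rho z)$ is an $\varepsilon$-solution. ∎

The next theorem shows that the exponent $n$ cannot be lowered, however close $\tau/\delta>1$ is to 1.

**Theorem 4.2.** Let $\tau>\delta$, $N=0$ and $g=I$. Consider a possibly randomized algorithm which is given $\delta,\tau,\rho,R,u_0,\varepsilon$, and which has access to $(\eta,M)$ only through the resolvents $J_s^M$, $0<s\le\rho$. Suppose that it returns an $\varepsilon$-solution with probability at least $1/2$ whenever Assumption 2.2 holds. If $R/(\rho\varepsilon)$ is sufficiently large, then its worst-case number of evaluations is at least
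$$c\,\Big(\log\frac R{\rho\varepsilon}\Big)^n.$$
Here $c>0$ and the threshold depend only on $n$ and $\tau/\delta$.

**Proof.** By translation and scaling, take $u_0=0$ and $R=\rho=1$. Choose $0<\mu\le1/(12n)$ so that $\varsigma=6n\mu$ satisfies $(1+\varsigma)/(1-\varsigma)\le\tau/\delta$. Let $K$ be the largest integer with $\varepsilon\le(\mu/2)^{n-1}K^{-n}/8$, and put $\alpha_i=K^{i-n}$ for $0\le i\le n$. In this proof, constants depend only on $n$ and $\mu$.

*The operator.* For $1\le i\le n$, place independent uniform values from $[0,\mu\alpha_i]$ on the grid $\alpha_i\mathbb Z^{n-i}$, and let $\bar h_i$ be their multilinear interpolant. On the finer grid $\alpha_{i-1}\mathbb Z^{n-i}$, round $\bar h_i$ down to multiples of $\mu\alpha_{i-1}$. Let $h_i$ be the multilinear interpolant of these rounded values. Then $|h_i-\bar h_i|\le\mu\alpha_{i-1}$, and the partial derivatives of $h_i$ are bounded by $2\mu$. Define
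$$w_i(u)=u_i-h_i(u_{i+1},\dots,u_n),\qquad\varphi_i=\max\{-1,\min\{1,w_i/\alpha_0\}\},$$
$$a_1=\alpha_0/4,\qquad M_i=a_i\varphi_i,\qquad a_{i+1}=\mu(a_i-|M_i|),$$
and let $M=(M_1,\dots,M_n)$.

Write $\Delta$ for differences between two points $u$ and $v$. We have $|\Delta w-\Delta u|\le2n\mu|\Delta u|$, and induction gives $|\Delta a_i|\le2\mu|\Delta M|$. Moreover,
$$\Delta M_i=a_i(u)\Delta\varphi_i+\varphi_i(v)\Delta a_i,\qquad\Delta\varphi_i\,\Delta w_i\ge0.$$
It follows that
$$|\Delta M|\le|\Delta u|,\qquad\langle\Delta M,\Delta u\rangle\ge-\varsigma|\Delta M||\Delta u|.$$
Hence $M$ is $\eta$-monotone for
$$\eta(u,v)=\frac\delta{1-\varsigma}\Big(\Delta u+\varsigma|\Delta u|\frac{\Delta M}{|\Delta M|}\Big),$$
where the last term is omitted if $\Delta M=0$. This $\eta$ is $\delta$-strongly monotone and $\tau$-Lipschitz continuous. Each $I+sM$ is bi-Lipschitz, and so it is onto as in Lemma 2.5. The solution of $w=0$ is a zero of $M$ in $B(0,1)$. Thus Assumption 2.2 holds.

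*The information in a query.* Since $|M|\le\alpha_0$, a resolvent evaluation at $z$ is determined by the restriction of $M$ to $B(z,\alpha_0)$. Call $z$ an *$i$-hit* if $|w_l(z)|\le3\alpha_{l-1}$ for all $l\le i$. If $z$ is not an $i$-hit, then $|\varphi_l|=1$ on $B(z,\alpha_0)$ for some $l\le i$. The answer at $z$ then depends only on $h_1,\dots,h_i$.

If $|M(z)|\le\varepsilon$, induction gives $a_i(z)\ge(\mu/2)^{i-1}\alpha_0/4$ and $|\varphi_i(z)|\le1/2$ for all $i$. Thus every $\varepsilon$-solution is an $n$-hit.

Count the output as a query, and let $Q$ bound the number of queries. Let $m_i$ be the number of half-open cubes of the grid $\alpha_i\mathbb Z^n$ which contain a queried $i$-hit. Then $m_0\le Q$. We claim that, for some constant $C_4$ and every $m\ge0$,
$$\Pr\big(m_{i-1}\le m,\ \ m_i>C_4m/\log K\big)\le\frac1{3n}.\tag{4.1}$$

It suffices to treat integers $m\ge1$. Condition on the random choices of the algorithm and on all $h_l$ with $l\ne i$. Only $(i-1)$-hits give information about $h_i$. When such a hit first occurs in an $\alpha_{i-1}$-cube $P$, reveal $\varphi_i$ on the concentric cube $3P$. This determines all answers in $P$.

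There are at most $C_1$ possibilities for this restriction. Indeed, either it is constantly $1$ or $-1$, or it is determined by at most $4^n$ multiples of $\mu\alpha_{i-1}$, each within $O(\alpha_{i-1})$ of the $i$th coordinate of the centre of $P$. Therefore at most $C_1^m$ runs have $m_{i-1}\le m$.

An $i$-hit has $|z_l|<\alpha_i$ for $l\le i$. So at most $2^i$ of the cubes counted by $m_i$ share a projection onto the last $n-i$ coordinates. Split the projected cubes into $2^{n-i}$ parity classes. If $m_i>2^n(r-1)$, we obtain $r$ queried $i$-hits whose projected $\alpha_i$-cubes have disjoint sets of vertices. The centre $y$ of the cube $P$ containing each of these hits satisfies
$$|\bar h_i(y_{i+1},\dots,y_n)-y_i|=O(\alpha_{i-1}).$$
For fixed centres, these $r$ events are independent. Each has probability at most $C_2/K$, because one interpolation weight is at least $2^{-n}$. A union bound over the runs and over subsets of their cubes gives probability at most $(2C_1)^m(C_2/K)^r$. Taking $r=\lceil C_3m/\log K\rceil$, with $C_3$ large, proves (4.1) with $C_4=2^nC_3$.

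Apply (4.1) for $i=1,\dots,n$. With probability at least $2/3$, we have $m_n\le Q(C_4/\log K)^n$. With probability at least $1/2$, the output is an $n$-hit, so that $m_n\ge1$. Hence $Q\ge(\log K/C_4)^n$. Since $\log K=\frac1n\log\frac1\varepsilon-O(1)$, the theorem follows. ∎

**Corollary 4.3.** Fix $n$, $\tau>\delta$, $\rho$ and $R$. In the setting of Theorem 4.2, the optimal number of evaluations is
$$\Big(\log\frac1\varepsilon\Big)^{n+o(1)}\qquad(\varepsilon\to0),$$
for deterministic and randomized algorithms alike. In particular, for $n\ge2$, no such algorithm converges linearly with constants uniform over this class.

**Remark 4.4.** If the system (2.2) satisfies Assumption 2.2 in $H^3$, then Theorem 4.1 applies to it with $3n$ in place of $n$. The constant in Theorem 4.1 is not explicit, and we claim no bound on the arithmetic needed to choose consistent mappings. For $n\ge2$, we leave open whether the factor $(\log L)^{n-1}$ can be removed.
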